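# Exact Minimax Rates for Robust Unsupervised Transfer Learning on Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate of transfer learning for binary Gaussian mixture models (GMMs) in the framework of Tian, Weng, Xia and Feng. A target sample of size $n_0$ in $\mathbb R^p$ is accompanied by $K$ sources of size $n$. A fraction $\epsilon\le 1/3$ of the sources is arbitrary, and the others have discriminant coefficients within distance $h$ of the target's. Whenever $n$ exceeds a constant, both the squared estimation error and the excess mis-clustering error have minimax order

$$1\wedge\frac p{n_0}\wedge\left[\frac1{n_0}+\frac p{Kn}+h^2+\frac{\epsilon}{\sqrt{nn_0}}+\frac{\epsilon^2}{n\log(e+K\epsilon^2/p)}+\frac{\epsilon^2}{n^2}\right].$$

The last three terms replace the familiar contamination cost $\epsilon^2/n$. The target and the sources together can therefore give a faster rate than either gives alone. In particular, a lower bound stated in the original paper does not hold, although we show that it becomes true if the outliers can see the target data. The upper bound rests on a multiple test whose null distribution is exactly free of the task-specific parameters. The estimator adapts to $h$ and $\epsilon$ and needs no initialization, but it takes exponential time.

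*Keywords: Transfer learning, unsupervised learning, Gaussian mixture models, robustness, minimax rate, list decoding*

## 1 Introduction

### 1.1 Gaussian mixture models (GMMs)

A binary GMM draws a hidden label $Y\in\{1,2\}$ with $\mathbb P(Y=2)=w$ and then an observation $Z\sim\mathcal N(\mu_Y,\Sigma)$. Its posterior log-odds are

$$f_\theta(z)=\beta^\top z-\delta+\log\frac w{1-w},\qquad \beta=\Sigma^{-1}(\mu_2-\mu_1),\qquad \delta=\tfrac12\beta^\top(\mu_1+\mu_2),$$

where $\theta=(w,\beta,\delta)$. The Bayes rule $\mathcal C_\theta$ thresholds $f_\theta$ at zero, and $\beta$ is called the discriminant coefficient.

Labels are identifiable only up to a swap, so we use the losses

$$d(\hat\theta,\theta)=\min_{(w',\beta',\delta')\in\{(w,\beta,\delta),\,(1-w,-\beta,-\delta)\}}|\hat w-w'|\vee\|\hat\beta-\beta'\|\vee|\hat\delta-\delta'|,$$

$$\mathcal E(\mathcal C)=\min_\pi\mathbb P\big(\mathcal C(Z)\ne\pi(Y)\big)-\mathbb P\big(\mathcal C_\theta(Z)\neq Y\big).$$

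Here $\pi$ ranges over the two permutations and $(Z,Y)$ is a fresh draw. With $n_0\gtrsim p$ observations and separated components, $d^2$ and the excess mis-clustering error $\mathcal E$ have minimax order $p/n_0$ (Cai et al., 2019).

### 1.2 Transfer learning with outlier sources

Tian et al. (2022), henceforth TWXF, reduce this error using sources whose discriminant coefficients are close to the target's. Weights, means and covariances may vary between tasks, and some sources may be arbitrary. For equal source sizes, their bounds consist of

$$\frac p{n_0+Kn}+\frac1{n_0}+h^2\wedge\frac p{n_0}$$

plus the following terms (their Section S.4.3).

| Result in TWXF | Additional terms |
|---|---|
| Upper bound for penalized EM (Theorems 13, 14) | $\frac{\epsilon^2(p+\log K)}n\wedge\frac p{n_0}+\frac{\log K}n$ |
| Lower bound stated for $d^2$ (Theorem 15) | $\frac{\epsilon^2}n\wedge\frac p{n_0}$ |
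| Lower bound for $\mathcal E$ (Theorem 16) | $\frac{\epsilon^2}n\wedge\frac1{n_0}$ |

The two lower bounds differ. The lemma behind Theorem 15 proves only the version with $1/n_0$, so the difference may be a misprint. It nevertheless raises a real question. The first version says that one cannot beat the better of the source-only and target-only rates. The second is absorbed by the term $1/n_0$, and leaves open that outliers cost nothing. We show that neither is the minimax rate.

The quantity $\epsilon^2/n$ comes from two-point arguments under Huber contamination (Chen et al., 2018), applied to batches by Qiao and Valiant (2018). The penalties of TWXF build on Duan and Wang (2023). Tian et al. (2026) show that such penalties lose a factor of the dimension, and they remove this loss by filtering for locally strongly convex risks. Their bounds are sharp up to logarithms for tasks of equal size, a setting in which $\epsilon^2/n\le1/n_0$. Chakraborty and Nandy (2026) study thresholds for transfer-assisted clustering, and Chakraborty and Maity (2026) study adaptation to unknown source biases.

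The closest work concerns semi-verified learning (Charikar et al., 2017), where untrusted data produce a list and trusted data select from it. Extending a counting argument of Diakonikolas et al. (2018), Chen et al. (2025) study $\mathcal N(\mu,I)$ with inlier fraction $\alpha\le1/2$. They show that accuracy $r$ is attainable with, and requires, list size $L=\exp(\Theta(r^{-2}\log^2(1/\alpha)))$. For fixed $\alpha$ and enough untrusted data, this gives squared error $O(n_0^{-1/2})$, the analogue of our term $\epsilon/\sqrt{nn_0}$. Their efficient algorithm uses $p^{O(\log L)}+e^L$ untrusted samples.

We take from Chen et al. the idea of trading list size for accuracy through Sudakov's inequality. Their argument uses a known covariance, whereas every source here has its own unknown covariance, mean and weight. We also need the sharp dependence on $K$ and on small $\epsilon$.

### 1.3 Our contributions and paper structure

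(i) We prove three lower bounds on the cost of outlier sources. They reflect the size of the target, the number of sources, and the size of each source.

(ii) We construct an adaptive estimator that matches them up to constants. It requires no relation among $p$, $K$, $n$ and $n_0$.

(iii) We show that the term $\epsilon^2/n^2$ is exactly the price of unknown source covariances. We also show that the barrier $(\epsilon^2/n)\wedge(p/n_0)$ returns if the outliers can see the target.

Section 2 presents the setting, method and theory. Section 3 discusses limitations. All proofs are in the supplementary materials that follow the references.

We write $\|\cdot\|$ for the Euclidean norm, $a\wedge b$ for the minimum and $a\vee b$ for the maximum. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the four constants defining $\overline\Theta$ below. Numbered constants are fixed throughout. A *direction* is a unit vector up to sign. Directions carry the metric $D(v,v')=\|v-v'\|\wedge\|v+v'\|$, and $v(\theta)$ is the direction of $\beta$. A set is *$r$-separated* if its pairwise distances are at least $r$.

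## 2 Transfer Learning

### 2.1 Problem setting

Fix $M>0$, $c_w\in(0,1/2)$, $c_\Sigma>1$ and $\Delta_0\in(0,2M)$. Let $\overline\Theta$ be the set of GMMs on $\mathbb R^p$ satisfying

$$\|\mu_1\|\vee\|\mu_2\|\le M,\qquad c_w\le w\le1-c_w,\qquad c_\Sigma^{-1}I\preceq\Sigma\preceq c_\Sigma I,\qquad \beta^\top\Sigma\beta\ge\Delta_0^2 .$$

This is the parameter space of TWXF together with their separation condition. On it, $\|\beta\|\asymp1$.

The target consists of $n_0$ independent draws from a GMM in $\overline\Theta$ with parameter $\theta^{(0)}$. There is an unknown fixed set $S\subseteq\{1,\dots,K\}$ of *clean* sources with $|S^c|\le\epsilon K$. Independently of one another, the sources $k\in S$ each contain $n$ independent draws from a GMM in $\overline\Theta$ with

$$\|\beta^{(k)}-\beta^{(0)}\|\le h.$$

Each remaining source contains $n$ arbitrary points. The collection of all sources is independent of the target sample.

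Let $\mathcal P$ be the set of these joint distributions. Our upper bounds allow the outliers to depend on the clean sources. Theorem 3 uses only independent outliers, as do the lower-bound proofs of TWXF. Both losses always refer to the target.

### 2.2 Method

We first estimate the direction of $\beta^{(0)}$ and then fit a univariate GMM along it. There are three building blocks.

- **Fit.** In any dimension, let $\overline\Theta^\circ$ be defined as $\overline\Theta$ with $\Delta_0/2$ in place of $\Delta_0$. The fit to a sample is a member $P$ of $\overline\Theta^\circ$ minimizing $\sup_H|P(H)-\hat P(H)|$. Here $H$ ranges over halfspaces and $\hat P$ is the empirical distribution.
- **Duel.** To compare directions $v$ and $v'$, project the sample onto their span and compute the fit. The direction closer to the fitted one wins, with a fixed rule for ties.
- **Vote.** Given directions $v_0,\dots,v_N$ at mutual distances of order $\rho$, a source uses $m$ observations to cast a random vote $J\in\{0,\dots,N\}$. Lemma 4 constructs this vote. Each $j\ge1$ has a baseline share $\kappa/N$, where $\kappa$ is a constant. If $v_j$ is nearly correct, its share rises to at least $(1+4\eta)\kappa/N$, where
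$$\eta=c_2\,\rho\sqrt{m\log(eN)}.\tag{1}$$

Outliers can dilute a share by at most the factor $1-\epsilon$. The sources can therefore reject one of the $N+1$ candidates once $\eta\gtrsim\epsilon$, even when they cannot distinguish any given pair.

Let $c_0,\dots,c_3$ be the constants of Lemmas 3 and 4, and put $c_4=(c_0\wedge c_3\wedge1)/8$. Let $A_1,A_2$ be large constants, and set $m=\lfloor c_1n/A_1\rfloor$ and $\lambda_{\max}=\lfloor c_1m\rfloor-1$.

**Algorithm 1 (Candidate list).**

*Input:* the sources, a radius $r\in(0,1]$, and an integer $1\le\lambda\le\lambda_{\max}$.

Put $\rho_l=2^lr$ and let $l^*$ be the first index with $\rho_{l^*}\ge2$. Let $\mathcal L_{l^*}$ contain one arbitrary direction. For $l=l^*,\dots,1$:

1. Fix a deterministic maximal $c_4\rho_l$-separated set $\mathcal G_l$ of directions.
2. If $n\rho_l^2>A_1$, call the scale *coarse* and set $N_l=1$. Otherwise call it *fine* and set $N_l=\lfloor\exp(4^{-l}\lambda)\rfloor$.
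3. From every ordered tuple $(v_0,\dots,v_{N_l})$ in $\mathcal G_l$ with pairwise distances in $[\rho_l/4,4\rho_l]$, strike one member.
   - At a coarse scale, every source runs the duel. Strike a member with at most $K/2$ wins.
   - At a fine scale, every source votes. Strike the first $v_j$, $j\ge1$, with fewer than $K(1+\eta)\kappa/N_l$ votes. If there is none, strike $v_0$.
4. For each $v\in\mathcal L_l$, choose a maximal $\rho_l/4$-separated subset of the points of $\mathcal G_l$ that were never struck and lie within $2\rho_l$ of $v$. Let $\mathcal L_{l-1}$ be the union of these subsets.

*Output:* $\mathcal L(r,\lambda)=\mathcal L_0$.

The target then selects from these lists by a weighted tournament in the style of Birgé (2006).

**Algorithm 2 (Transfer by voting).** Split the target into three parts of size $\lfloor n_0/3\rfloor$. If $n_0<3$, return any fixed parameter from the model.

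1. For every $i\ge0$ with $r_i:=2^i/\sqrt{n_0}\le1$, let $\mathcal V_i$ be the union of the lists $\mathcal L(r_i,\lambda)$ over $\lambda\le4^i\wedge\lambda_{\max}$.
2. Add to $\mathcal V_0$ the direction $\tilde v$ of the fit to the first part.
3. Run all duels within $\bigcup_i\mathcal V_i$ on the second part. Put $\omega(v)=A_2\min\{r_i:v\in\mathcal V_i\}$, and let $\hat v$ minimize
$$\operatorname{crit}(v)=\omega(v)\vee\max\{D(v,v'):v'\text{ beats }v,\ D(v,v')\ge\omega(v')\},$$
where $\max\emptyset=0$.
4. Project the third part onto $\hat v$ and compute the univariate fit $(\hat w,\hat b,\hat\delta)$.

*Output:* $\hat\theta=(\hat w,\hat b\hat v,\hat\delta)$.

Neither algorithm uses $h$, $\epsilon$ or $S$.

### 2.3 Theory

**Assumption 1.** We have $p\ge2$, $K\ge1$, $n_0\ge1$, $h\ge0$, $0\le\epsilon\le1/3$, and $n\ge n_*$ for a sufficiently large constant $n_*$.

**Remark 1.** Both $n$ and $n_0$ may be far smaller than $p$, and $\Delta_0$ may be any small positive constant. The upper bounds of TWXF require a good initialization, a large separation, $n\gtrsim p+\log K$, $n_0\gtrsim p$, and $\epsilon^2\lesssim n/n_0\lesssim1+(\log K)/p$.

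Define $\Psi=1\wedge(p/n_0)\wedge\Phi$, where

$$\Phi=\underbrace{\frac1{n_0}}_{\rm(I)}+\underbrace{\frac p{Kn}}_{\rm(II)}+\underbrace{h^2}_{\rm(III)}+\underbrace{\frac\epsilon{\sqrt{nn_0}}}_{\rm(IV)}+\underbrace{\frac{\epsilon^2}{n\log(e+K\epsilon^2/p)}}_{\rm(V)}+\underbrace{\frac{\epsilon^2}{n^2}}_{\rm(VI)}.$$

**Theorem 1** (Upper bound of the estimation error). *Under Assumption 1, for every $\mathbb P\in\mathcal P$ and $x\ge1$, the output of Algorithm 2 satisfies*

$$\mathbb P\big(d^2(\hat\theta,\theta^{(0)})>Cx\Psi\big)\le Ce^{-x}.$$

**Theorem 2** (Upper bound of the excess mis-clustering error). *Under the same conditions,*

$$\mathbb P\big(\mathcal E(\mathcal C_{\hat\theta})>Cx\Psi\big)\le Ce^{-x}.$$

Parts (I)–(III) are the terms identified by TWXF. To understand the others, note that a list of size $e^\lambda$ reduces the contamination error to $\epsilon^2/(n\lambda)$. Three things limit $\lambda$.

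- The target pays $\lambda/n_0$ to select from the list. Balancing the two errors gives (IV).
- Each candidate receives a share of the votes that is exponentially small in $\lambda$. Measuring these shares requires $\lambda\lesssim\log(e+K\epsilon^2/p)$, which gives (V).
- We remove the unknown covariance by conditioning on a scatter matrix. The remaining randomness lives on a sphere of dimension less than $n$, which requires $\lambda\lesssim n$ and gives (VI).

The next theorem shows that all three limits apply to every estimator.

**Theorem 3** (Lower bounds of the estimation and excess mis-clustering errors). *Under Assumption 1,*

$$\inf_{\hat\theta}\sup_{\mathbb P\in\mathcal P}\mathbb P\big(d^2(\hat\theta,\theta^{(0)})\ge c\Psi\big)\ge\frac1{10},\qquad \inf_{\hat{\mathcal C}}\sup_{\mathbb P\in\mathcal P}\mathbb P\big(\mathcal E(\hat{\mathcal C})\ge c\Psi\big)\ge\frac1{10}.$$

Both minimax expected losses are thus of order $\Psi$. We note three consequences.

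- **Outliers are free in the range covered by the upper bounds of TWXF.** If $n_0\lesssim n/\epsilon^2$, then (I) dominates (IV)–(VI). Both of their additional terms can be removed.
- **Their Theorem 15 does not hold as stated for separated mixtures.** Take $\epsilon=1/4$, $h=0$, $n_0=p^2$, $K=4\lceil e^{\sqrt p}\rceil$, and $n$ a large constant multiple of $p$. Its conditions hold, and it asserts $d^2\gtrsim p^{-1}$. However, $\Psi\asymp p^{-3/2}$. Polynomially many sources already suffice for a contradiction, since $K=4p^2$ gives $\Psi\asymp(p\log p)^{-1}$.
- **Their Theorem 16 is loose by a polynomial factor.** In both examples it gives only $p^{-2}$.

### 2.4 The roles of unknown covariances and of independence

**Theorem 4.** *Suppose Assumption 1 holds.*

*(i) Suppose each source comes with a known matrix, which equals its covariance $\Sigma^{(k)}$ if the source is clean. Then the bounds of Theorems 1 and 2 are attainable with (VI) deleted. This rate is minimax optimal, already when all these matrices equal $I$.*

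*(ii) Suppose instead that the outliers may depend on the target sample. Then both lower bounds in Theorem 3 hold with $\Psi$ replaced by $\Psi+(\epsilon^2/n)\wedge(p/n_0)$.*

Part (ii) recovers the bound stated by TWXF under a stronger adversary. Keeping the target data away from the sources can therefore change the rate.

## 3 Discussions

Part (V) shows that the gain over $\epsilon^2/n$ is at most logarithmic in $K$, and Part (VI) shows that it is at most of order $n$. The results extend to source sizes between $n$ and $Cn$, by discarding observations.

We have not treated very unequal source sizes, more than two components, $n<n_*$, or $\epsilon>1/3$. Our estimator searches over exponentially large nets, and we make no claim that $\Psi$ is attainable in polynomial time.

# Supplementary Materials

The standard facts (F1)–(F5) used below are stated in Section S.5.

## S.1 Proof of Theorem 1

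### S.1.1 Lemmas

Write $v^*=v(\theta^{(0)})$.

**Lemma 1** (Projection). *Consider a GMM in $\overline\Theta$ and a subspace $V$ with $\xi:=\operatorname{dist}(\beta,V)\le c$. Its projection onto $V$ is a GMM in $\overline\Theta^\circ$ with the same weight, and $\|\beta_V-\beta\|+|\delta_V-\delta|\le C\xi$.*

**Lemma 2** (Fit). *For $m$ observations from a $q$-dimensional GMM in $\overline\Theta^\circ$, the fit satisfies $d^2(\hat\theta,\theta)\le C(q+x)/m$ with probability at least $1-e^{-x}$.*

**Lemma 3** (Duel). *There is $c_0>0$ such that the following holds. Suppose $m$ observations come from a GMM in $\overline\Theta$ with $D(v(\theta),v)\le c_0D(v,v')$. Then $v'$ beats $v$ with probability at most $C\exp(-cmD^2(v,v'))$.*

**Lemma 4** (Vote). *There are $\kappa\in(0,1/4]$ and $c_1,c_2,c_3\in(0,1)$ such that the following holds. Let $N\ge1$, and let $v_0,\dots,v_N$ have pairwise distances in $[\rho/4,4\rho]$. Suppose*

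$$m\rho^2\le c_1,\qquad\log(eN)\le c_1m,$$

*and define $\eta$ by (1). There is a randomized function $J\in\{0,\dots,N\}$ of $m$ observations such that, for every GMM in $\overline\Theta$:*

*(i) if $j\ge1$ and $D(v(\theta),v_j)\le c_3\rho$, then $\mathbb P(J=j)\ge(1+4\eta)\kappa/N$;*

*(ii) if $D(v(\theta),v_0)\le c_3\rho$, then $\mathbb P(J\ne0)\le(1+\eta/4)\kappa$.*

**Lemma 5** (List). *We always have $|\mathcal L(r,\lambda)|\le e^{\lambda/3}$. Suppose that, for a large constant $C$,*

$$r^2\ge C\left(h^2+\frac{\epsilon^2}{n\lambda}+\frac{e^\lambda(p+x)}{Kn}\right).\tag{2}$$

*Then, with probability at least $1-e^{-x}$, the list contains a direction within $r$ of $v^*$.*

**Lemma 6** (Selection). *Condition on the sets $\mathcal V_i$. Suppose some $v^\circ\in\mathcal V_i$ satisfies $D(v^\circ,v^*)\le r$, where $r\ge r_i\vee\sqrt{x/n_0}$. Then $D(\hat v,v^*)\le(A_2+1)r$ with probability at least $1-Ce^{-x}$.*

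### S.1.2 Main proof of Theorem 1

The loss is bounded, so we may assume $n_0\ge3$. Choose $n_*$ so that $c_1m\ge2$. Then $m\asymp\lambda_{\max}\asymp n$. Put $B=K\epsilon^2/p$ and

$$\lambda=1\vee\Big\lfloor\epsilon\sqrt{n_0/n}\ \wedge\ \tfrac12\log(e+B)\ \wedge\ \lambda_{\max}\Big\rfloor.$$

Then $\lambda/n_0\le\mathrm{(I)+(IV)}$ and $\epsilon^2/(n\lambda)\lesssim\mathrm{(IV)+(V)+(VI)}$. Also

$$e^\lambda\le e\sqrt{e+B}\lesssim1+\frac B{\log(e+B)},$$

so $e^\lambda p/(Kn)\lesssim\mathrm{(II)+(V)}$.

Let $i$ be the first index with $r_i^2\ge Cx\Phi$, for a large $C$. If $r_i>1$, then $D^2(\hat v,v^*)\lesssim x\Phi$ holds trivially. Otherwise (2) holds for $r=r_i$, and we have $\lambda\le n_0r_i^2=4^i$ and $r_i^2\ge x/n_0$. Lemmas 5 and 6 give $D^2(\hat v,v^*)\lesssim x\Phi$ with probability at least $1-Ce^{-x}$.

Applying Lemmas 2 and 6 to $\tilde v\in\mathcal V_0$ likewise gives $D^2(\hat v,v^*)\lesssim xp/n_0$. Hence $D^2(\hat v,v^*)\lesssim x\Psi$ with probability at least $1-Ce^{-x}$.

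The third part of the target is independent of $\hat v$. If $D(\hat v,v^*)$ is below a small constant, Lemmas 1 and 2 give

$$d^2(\hat\theta,\theta^{(0)})\lesssim D^2(\hat v,v^*)+x/n_0$$

with probability at least $1-e^{-x}$. Otherwise the same inequality holds because $d$ is bounded. Since $1/n_0\le\Psi$, the theorem follows. ∎

### S.1.3 Proofs of lemmas

**Proof of Lemma 1.** Let $\Pi$ be the projection onto $V$, and let $\Sigma_V=\Pi\Sigma\Pi$ act on $V$. Projection preserves the bounds on means and eigenvalues. Moreover,

$$\beta_V=\Sigma_V^{-1}\Pi\Sigma\beta=\Pi\beta+\Sigma_V^{-1}\Pi\Sigma(\beta-\Pi\beta),$$

so $\|\beta_V-\beta\|\le C\xi$. The other claims follow from $\delta_V=\beta_V^\top(\mu_1+\mu_2)/2$ and $\beta_V^\top\Sigma_V\beta_V=\beta_V^\top(\mu_2-\mu_1)$. ∎

**Proof of Lemma 2.** By (F1) and the triangle inequality, it suffices to prove that

$$d(\theta,\theta')\le C\sup_H|P(H)-P'(H)|\tag{3}$$

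for all $P,P'\in\overline\Theta^\circ$, with $C$ free of $q$. Project onto the span of $\beta$ and $\beta'$. By the formulas in the preceding proof, this preserves $\theta$, $\theta'$ and both separations. It cannot increase the right side of (3). We may thus assume $q\le2$ and use a compactness argument of the kind in Chen (1995).

Write $\vartheta=(w,\mu_1,\mu_2,\Sigma)$. If (3) fails, there are convergent sequences $\vartheta_l,\vartheta'_l$ along which the supremum divided by $d$ tends to zero. Their limits define the same distribution. Finite Gaussian mixtures are identifiable up to relabeling (Yakowitz and Spragins, 1968), so after a swap the limits coincide.

Along a subsequence, $(\vartheta_l-\vartheta_l')/\|\vartheta_l-\vartheta_l'\|$ converges to some $\dot\vartheta\ne0$. We have $d\le C\|\vartheta_l-\vartheta'_l\|$, and the density is continuously differentiable in $\vartheta$ as an element of $L^1$. Its derivative in the direction $\dot\vartheta$ therefore integrates to zero on every halfspace. By Fourier uniqueness, this derivative vanishes.

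The derivative equals $\mathsf p_1\phi_1+\mathsf p_2\phi_2$, where $\phi_r$ is the $r$-th component density. With $w_1=1-w$ and $w_2=w$,

$$\mathsf p_r(z)=\dot w_r+w_r\Big[\dot\mu_r^\top\Sigma^{-1}(z-\mu_r)+\tfrac12(z-\mu_r)^\top\Sigma^{-1}\dot\Sigma\Sigma^{-1}(z-\mu_r)-\tfrac12\operatorname{tr}(\Sigma^{-1}\dot\Sigma)\Big].$$

Since $\phi_2/\phi_1$ is the exponential of a nonconstant affine function, both polynomials vanish. Their quadratic, linear and constant coefficients give $\dot\Sigma=0$, $\dot\mu_r=0$ and $\dot w=0$ in turn. This is a contradiction. ∎

**Proof of Lemma 3.** Put $\rho=D(v,v')$ and $V=\operatorname{span}(v,v')$. For small $c_0$, Lemma 1 applies and gives $D(v(\theta_V),v)\le\rho/4$. If $v'$ wins, the fitted direction is at least $\rho/2$ from $v$. This forces $d(\hat\theta,\theta_V)\ge c\rho$. Now apply Lemma 2 with $q=2$. ∎

**Proof of Lemma 4.** The hypotheses imply $m\ge1/c_1$ and $\rho\le c_1$. We choose $c_1$ last, so we may take $m$ large and $\rho$ small.

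*Step 1: reduction to a Gaussian linear model.* Choose signs so that $\|v_j-v_0\|\le4\rho$. Let $\Pi$ project onto $v_0^\perp$, and put $u_j=\Pi v_j$. Since $v_j=u_j+(1-\|u_j\|^2)^{1/2}v_0$,

$$u_0=0,\qquad\rho/8\le\|u_i-u_j\|\le8\rho\quad(i\ne j).\tag{4}$$

Suppose $D(v(\theta),v_j)\le c_3\rho$ for some $j\ge0$. Order the components so that $\|\beta/\|\beta\|-v_j\|\le c_3\rho$. Then

$$u:=\Pi\beta=\|\beta\|(u_j+\zeta),\qquad\|\zeta\|\le c_3\rho.\tag{5}$$

Let $t_i=v_0^\top z_i$, and let $y_i$ be the indicator that $z_i$ comes from component 2. By Lemma 1, the $t_i$ follow a univariate GMM in $\overline\Theta^\circ$ with positive discriminant coefficient.

Given $y_i$, the density of $z_i$ is proportional to $\exp(-z^\top\Sigma^{-1}z/2+z^\top\Sigma^{-1}\mu_1+y_i\beta^\top z)$. Hence, given $(t,y)$, the vectors $\Pi z_i$ are independent with laws

$$\mathcal N(\xi_0+t_i\xi_1+y_i\Gamma u,\ \Gamma).$$

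Here $\xi_0,\xi_1$ are fixed vectors and $\Gamma$ is the inverse of $\Pi\Sigma^{-1}\Pi$ on $v_0^\perp$. Its eigenvalues lie in $[c_\Sigma^{-1},c_\Sigma]$.

Choose orthonormal vectors $e_1,\dots,e_{m-2}\in\mathbb R^m$ that depend only on $t$ and are orthogonal to $\mathbf 1$ and $t$. Let $W$ have rows $W_a=\sum_ie_{a,i}\Pi z_i$. Given $(t,y)$, these rows are independent, and

$$W_a\sim\mathcal N(s_a\Gamma u,\Gamma),\qquad s_a=\langle e_a,y\rangle,\qquad\|s\|^2\le m.\tag{6}$$

*Step 2: choice of $e_1$.* We choose $e_1$ so that

$$\mathbb Es_1\ge c\sqrt m.\tag{7}$$

Let $\psi_i=\mathbb E[y_i\mid t_i]$, which is a logistic function of $t_i$. Let $\hat\psi_i$ be its plug-in estimate from the univariate fit to $t$, labeled to have a positive coefficient. Let $P_t$ project onto $\{\mathbf 1,t\}^\perp$. Take $e_1$ to be a unit vector in this space with $\langle e_1,\hat\psi\rangle=\|P_t\hat\psi\|$. Then

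$$\mathbb Es_1=\mathbb E\langle e_1,\psi\rangle\ge\mathbb E\|P_t\psi\|-2\,\mathbb E\|\hat\psi-\psi\|.$$

The true and fitted coefficients are both at least $c$. The parameter error without a label swap is therefore at most $Cd$, where $d$ is the loss of this univariate fit. Thus $|\hat\psi_i-\psi_i|\le C(1+|t_i|)d$. Lemma 2 and Cauchy–Schwarz give $\mathbb E\|\hat\psi-\psi\|\le C$.

Next, form $k=\lfloor m/3\rfloor$ disjoint triples of indices. Let $\varrho_a$ be the residual norm from the best affine fit of $\psi$ on $t$ within triple $a$. Then

$$\|P_t\psi\|\ge\Big(\sum_a\varrho_a^2\Big)^{1/2}\ge k^{-1/2}\sum_a\varrho_a.$$

The mean $\mathbb E\varrho_1$ is positive, because the logistic function is not affine. It is continuous on the compact univariate parameter set, so it is at least $c$. This proves (7) for large $m$.

*Step 3: a conditional covering inequality.* Let $\mathbb Q$ be the law of $W$ when its rows are i.i.d. $\mathcal N(0,\Gamma)$. Put $X=W_1$ and $\Xi=W^\top W$. As in the classical construction of similar tests (Lehmann and Romano, 2005, Chapter 4), we condition on $\Xi$.

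By rotation invariance, the law of $X$ given $\Xi$ under $\mathbb Q$ is

$$\nu_\Xi=\text{the law of }\ \overline W^\top G/\|G\|.$$

Here $G\sim\mathcal N(0,I_{m-2})$, and $\overline W$ is any matrix with $m-2$ rows and $\overline W^\top\overline W=\Xi$. This law is symmetric and does not involve $\Gamma$.

Call $\Xi$ *regular* if

$$\frac m{4c_\Sigma}\le\frac{(u_i-u_j)^\top\Xi(u_i-u_j)}{\|u_i-u_j\|^2}\le2c_\Sigma m\qquad\text{for all }0\le i<j\le N.$$

Chi-squared tail bounds give $\mathbb Q(\Xi\text{ is not regular})\le(N+1)^2e^{-cm}\le1/2$ for small $c_1$.

For a small constant $c'$, put

$$b=c'\rho\sqrt{\log(eN)},\qquad E_j=\{x:\langle u_j,x\rangle\ge b\}.$$

We claim that, for regular $\Xi$,

$$\nu_\Xi\Big(\bigcup_{j\in T}E_j\Big)\ge\frac{\kappa|T|}N\qquad\text{for every }T\subseteq\{1,\dots,N\}.\tag{8}$$

Set $a_j=\overline Wu_j/(\rho\sqrt m)$. By (4) and regularity, the norms and pairwise distances of $a_1,\dots,a_N$ lie in $[c,C]$. For nonempty $T$, let $F_T=\max_{j\in T}\langle a_j,G\rangle$. We show that

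$$\mathbb P\big(F_T\ge2c'\sqrt{\log(eN)}\big)\ge2\kappa|T|/N,\tag{9}$$

where $\kappa=1/(16N_0)$ and $N_0$ is a large constant.

- Suppose $|T|\le N_0\sqrt N$. A standard normal $g$ satisfies $\mathbb P(g\ge x)\ge e^{-x^2}/4$ for $x\ge0$. For small $c'$, a single $j\in T$ thus gives probability at least $(eN)^{-1/2}/4\ge2\kappa|T|/N$.
- Suppose $|T|>N_0\sqrt N$. By (F2) and (F3), $\mathbb EF_T\ge c\sqrt{\log|T|}$ and $\operatorname{Var}F_T\le C$. For large $N_0$, Chebyshev's inequality gives $F_T\ge\mathbb EF_T/2$ with probability at least $1/2$. Since $\log|T|\ge\frac12\log(eN)$, (9) follows for small $c'$.

On the event in (9), if also $\|G\|\le2\sqrt m$, then $\overline W^\top G/\|G\|$ belongs to $\bigcup_{j\in T}E_j$. For small $c_1$ we have $\mathbb P(\|G\|>2\sqrt m)\le e^{-m/2}\le\kappa/N$. This proves (8).

*Step 4: definition of the vote.* For regular $\Xi$, form the following flow network.

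- Join a start node to each $j\in\{1,\dots,N\}$ with capacity $\kappa/N$.
- Join $j$, with infinite capacity, to every atom inside $E_j$ of the partition generated by $E_1,\dots,E_N$.
- Join each atom to a sink with capacity equal to its $\nu_\Xi$-measure.

Inequality (8) is Hall's condition for this network, and it says that every cut has capacity at least $\kappa$. The max-flow min-cut theorem therefore gives functions $\varphi_j\ge0$ with

$$\varphi_j=0\text{ outside }E_j,\qquad\sum_{j=1}^N\varphi_j\le1,\qquad\int\varphi_j\,d\nu_\Xi=\kappa/N.$$

Taking the maximum flow of least Euclidean norm makes this choice measurable in $\Xi$. For irregular $\Xi$, put $\varphi_j\equiv\kappa/N$.

Vote $J=j$ with probability $\varphi_j(X)$, and vote $J=0$ otherwise. This rule uses no unknown parameter. For every $\Gamma$,

$$\mathbb Q(J=j\mid\Xi)=\kappa/N,\qquad j=1,\dots,N.\tag{10}$$

*Step 5: the two inequalities.* For (i), (10) shows that $J$ and $\Xi$ are independent under $\mathbb Q$. Given $J=j$ and a regular $\Xi$, we have $\langle u_j,X\rangle\ge b$. Given $J=j$ and an irregular $\Xi$, the mean of $X$ is zero. Hence

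$$\mathbb E_{\mathbb Q}[\langle u_j,X\rangle\mid J=j]\ge b/2.$$

By Jensen's inequality applied to its moment generating function, a centered Gaussian of variance $\sigma^2$ has conditional mean at most $\sigma\sqrt{2\log(1/\pi)}$ on any event of probability $\pi$. So, for small $c_3$,

$$\big|\mathbb E_{\mathbb Q}[\langle\zeta,X\rangle\mid J=j]\big|\le c_3\rho\sqrt{2c_\Sigma\log(N/\kappa)}\le b/4.$$

By (5), $\mathbb E_{\mathbb Q}[\langle u,X\rangle\mid J=j]\ge\|\beta\|b/4$. For $a\ge2$, changing the sign of $W_a$ preserves both $\mathbb Q$ and $(X,\Xi)$. Thus $\mathbb E_{\mathbb Q}[W_a\mid J=j]=0$.

The likelihood ratio of (6) with respect to $\mathbb Q$ is

$$\exp\Big(\sum_as_a\langle u,W_a\rangle-\tfrac12\|s\|^2u^\top\Gamma u\Big).$$

Using $e^x\ge1+x$ and (10), we obtain

$$\mathbb P(J=j\mid t,y)\ge\frac\kappa N\Big(1+s_1\,\mathbb E_{\mathbb Q}[\langle u,X\rangle\mid J=j]-Cm\rho^2\Big).$$

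Averaging over $(t,y)$ and applying (7) gives

$$\mathbb P(J=j)\ge\frac\kappa N\Big(1+c\rho\sqrt{m\log(eN)}-C\sqrt{c_1}\,\rho\sqrt m\Big).$$

This proves (i), with $c_2$ equal to one eighth of the last $c$ and $c_1$ small.

For (ii), (5) gives $\|u\|\le Cc_3\rho$. By Pinsker's inequality, the law (6) is within total variation $Cc_3\rho\sqrt m$ of $\mathbb Q$. This is at most $\kappa\eta/4$ for small $c_3$. Since $\mathbb Q(J\ne0)=\kappa$, (ii) follows. ∎

**Proof of Lemma 5.** Each subset chosen in Step 4 of Algorithm 1 has at most $N_l$ points. Otherwise it would contain a tuple from which a member had been struck. Hence $|\mathcal L_0|\le\prod_{l\ge1}N_l\le e^{\lambda/3}$.

Let $v_l^*$ be a point of $\mathcal G_l$ nearest to $v^*$, so that $D(v_l^*,v^*)\le c_4\rho_l$. Suppose $\mathcal L_l$ has a point within $\rho_l$ of $v^*$, which is true for $l=l^*$. If $v_l^*$ is not struck, then $\mathcal L_{l-1}$ has a point within $\rho_l/4$ of $v_l^*$, and hence within $\rho_{l-1}$ of $v^*$. It thus suffices to show that no $v_l^*$ is struck.

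By (2), every clean source satisfies

$$D(v(\theta^{(k)}),v_l^*)\le Ch+c_4\rho_l\le2c_4\rho_l.$$

This is the closeness required by Lemmas 3 and 4. Fix a tuple containing $v_l^*$, and write $N=N_l$.

*Coarse scales.* Striking $v_l^*$ requires at least $K/6$ clean sources to choose the other member. For large $A_1$, this has probability at most

$$2^K\big(Ce^{-cn\rho_l^2}\big)^{K/6}\le e^{-c'Kn\rho_l^2}.$$

*Fine scales.* Here $m\rho_l^2\le c_1$ and $4^{-l}\lambda\le\log(eN)\le c_1m$. So Lemma 4 applies, and (2) gives

$$\eta\ge c_2r\sqrt{m\lambda}\ge4\epsilon/\kappa.$$

Suppose $v_l^*=v_j$ with $j\ge1$. Its expected number of clean votes is at least

$$K(1-\epsilon)(1+4\eta)\kappa/N\ge K(1+2\eta)\kappa/N.$$

It is struck only if it receives fewer than $K(1+\eta)\kappa/N$ clean votes.

Suppose instead $v_l^*=v_0$. It is struck only if at least $K(1+\eta)\kappa$ votes are nonzero. At least $K(1+3\eta/4)\kappa$ of those are then clean, while the expected number is at most $K(1+\eta/4)\kappa$.

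In either case, Hoeffding's inequality bounds the probability by

$$\exp\big(-K\kappa^2\eta^2/(2N^2)\big)\le\exp(-cKn\rho_l^2/N^2).$$

*Union bound.* By volume comparison, at most $e^{Cp}$ points of $\mathcal G_l$ lie within $4\rho_l$ of $v_l^*$. So at most $e^{C'pN}$ tuples contain it. Since $N^3\le e^\lambda$, condition (2) bounds the failure probability at scale $l$ by

$$\exp\big(-N[cKn\rho_l^2e^{-\lambda}-C'p]\big)\le\exp(-4^l(p+x)).$$

The sum over $l\ge1$ is at most $e^{-x}$. All the events we bounded involve only the clean sources and their independent randomization. ∎

**Proof of Lemma 6.** The second part of the target is independent of the sets $\mathcal V_i$. Lemma 5 gives $|\mathcal V_j|\le1+4^je^{4^j/3}\le e^{4^j}$.

Put $\bar r=A_2r$, with $A_2\ge1/c_0$ large. Consider $v'$ with $\omega(v')=A_2r_j$ and $D(v^\circ,v')\ge\bar r\vee\omega(v')$. By Lemma 3, it beats $v^\circ$ with probability at most

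$$C\exp\big(-cA_2^2n_0(r^2\vee r_j^2)\big)\le C\exp(-x-2\cdot4^j).$$

With probability at least $1-Ce^{-x}$, no such $v'$ beats $v^\circ$. On this event,

$$\omega(\hat v)\le\operatorname{crit}(\hat v)\le\operatorname{crit}(v^\circ)\le\bar r.$$

If $D(\hat v,v^\circ)>\bar r$, then $v^\circ$ beats $\hat v$. Since $\omega(v^\circ)\le\bar r$, this would give $\operatorname{crit}(\hat v)>\bar r$, a contradiction. Hence $D(\hat v,v^*)\le\bar r+r$. ∎

## S.2 Proof of Theorem 2

By Theorem 1, it suffices to show $\mathcal E(\mathcal C_{\hat\theta})\le Cd^2$, where $d=d(\hat\theta,\theta^{(0)})$. We may assume that $d$ is below a small constant and is attained without a swap. Put $f=f_{\theta^{(0)}}(Z)$ and $\hat f=f_{\hat\theta}(Z)$. Since $|2\mathbb P(Y=2\mid Z)-1|=|\tanh(f/2)|\le|f|$,

$$\mathcal E(\mathcal C_{\hat\theta})\le\mathbb E\big[|f|\,\mathbf 1\{|f|\le|\hat f-f|\}\big].$$

Given $Y$, the pair $(f,\hat f)$ is Gaussian and $\operatorname{Var}f\ge\Delta_0^2$. We can write $\hat f-f=\alpha f+U$, with $U$ independent of $f$, $|\alpha|\le Cd\le1/2$, and $\mathbb EU^2\le Cd^2$. The event in the indicator implies $|f|\le2|U|$. Since $f$ has a bounded density, the expectation is at most $C\,\mathbb EU^2\le Cd^2$. ∎

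## S.3 Proof of Theorem 3

### S.3.1 Lemmas

Let $\mathbf e$ be the first coordinate vector, $a=\Delta_0/2$ and $\bar\epsilon=\epsilon/50$. For $u\perp\mathbf e$, put

$$\mu_u=a\mathbf e+u,\qquad G_u=\mathcal N(\mu_u,I).$$

The *symmetrization* of a law multiplies a draw by an independent random sign. Let $P_u$ be the symmetrization of $G_u$. For small $\|u\|$ it belongs to $\overline\Theta$ and has parameter $\theta_u=(1/2,2\mu_u,0)$. Write $\mathcal E_u$ for the corresponding excess error.

For $1\le q\le p-1$ and $\rho\le c$, (F4) gives a $\rho$-separated set $\mathcal U$ of vectors of norm $\rho$ in a $q$-dimensional subspace of $\mathbf e^\perp$, with $\log|\mathcal U|\ge q/8$.

**Lemma 7.** *For distinct $u,u'\in\mathcal U$ and every classifier $\mathcal C$,*

$$d(\theta_u,\theta_{u'})\ge2\rho,\qquad\mathcal E_u(\mathcal C)+\mathcal E_{u'}(\mathcal C)\ge c\rho^2.$$

**Lemma 8.** *For each $u\in\mathcal U$, let $G_u'$ be a Gaussian law whose symmetrization lies in $\overline\Theta$ and has discriminant coefficient within $h$ of $2\mu_u$. Let*

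$$F_u=(1-\bar\epsilon)(G_u')^{\otimes n}+\bar\epsilon Q_u$$

*for some distribution $Q_u$. Suppose a single distribution $F$ satisfies*

$$n_0\rho^2/2+K\operatorname{KL}(F_u\|F)\le q/50\qquad\text{for all }u\in\mathcal U.\tag{11}$$

*Then both bounds of Theorem 3 hold with $\rho^2$ in place of $\Psi$.*

If $F\ge(1-\bar\epsilon)(G'_u)^{\otimes n}$ as measures, we can choose $Q_u$ so that $F_u=F$. The sources are then uninformative.

### S.3.2 Main proof of Theorem 3

It suffices to treat each nonzero term $\tau$ of $\Phi$ separately. We take

$$\rho^2=c_*\big(1\wedge(p/n_0)\wedge\tau\big)$$

for a small constant $c_*$. Except in Parts (I) and (IV), we take $q=p-1$, so that $n_0\rho^2/2\le q/100$.

*Part (I).* Let all sources follow $P_0$. Let the target have the same components as $P_0$, with weight $w=e^b/(2\cosh b)$ for $b=\pm\rho$. The two target samples have divergence at most $Cn_0\rho^2$, and their parameters are at distance at least $c\rho$.

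The weighted component densities differ in absolute value by $\phi(z)e^{-a^2/2}|\sinh(az_1+b)|/\cosh b$, where $\phi$ is the standard Gaussian density. As in the proof of Lemma 7, the two excess errors sum to at least

$$c\int_A\big(|az_1+\rho|\wedge|az_1-\rho|\big)\phi(z)\,dz\ge c\rho^2,$$

where $A$ is $\{|az_1|<\rho\}$ or its complement. Now apply (F5) with two hypotheses.

*Part (II).* Take $G_u'=G_u$, $F_u=G_u^{\otimes n}$ and $F=G_0^{\otimes n}$. Then $K\operatorname{KL}(F_u\|F)=Kn\rho^2/2\le q/100$.

*Part (III).* Since $2\rho\le h$, we may take $G_u'=G_0$ and $F_u=F=G_0^{\otimes n}$.

*Part (IV).* If $\epsilon\sqrt{n_0/n}\le1$, Part (I) suffices. Otherwise take

$$q=\lfloor\epsilon\sqrt{n_0/n}\rfloor\wedge(p-1).$$

Then $n_0\rho^2\le2c_*q$ and $nq\rho^2\le c_*\epsilon^2$. With $g\sim\mathcal N(0,I_q)$, (F3) gives

$$\int\max_{u\in\mathcal U}dG_u^{\otimes n}\le\mathbb E\exp\big(\rho\sqrt n\|g\|-n\rho^2/2\big)\le e^{\rho\sqrt{nq}}\le\frac1{1-\bar\epsilon}.$$

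Let $F$ have density proportional to this maximum. Then $F\ge(1-\bar\epsilon)G_u^{\otimes n}$ for every $u$, so (11) holds with $G'_u=G_u$ and $F_u=F$.

*Part (V).* The outliers now hide the shift everywhere except in a tail that $K$ sources rarely visit. A related tail effect appears in Luo and Gao (2024). Take $G'_u=G_u$ and $F=G_0^{\otimes n}$. Put $s=\rho\sqrt n$ and $t=\bar\epsilon/s$. For small $c_*$,

$$s^2\le c_*\epsilon^2\le\bar\epsilon^2,\qquad t^2\ge4\log(e+K\epsilon^2/p).\tag{12}$$

Under $F$, the likelihood ratio of $G_u^{\otimes n}$ is $e^{sg-s^2/2}$, with $g$ standard normal. Define

$$H=(1-\bar\epsilon)e^{sg-s^2/2}-1=H_+-H_-,\qquad\alpha=\mathbb E_FH_+.$$

Since $\mathbb E_FH=-\bar\epsilon$, the formula $dQ_u/dF=H_-/(\bar\epsilon+\alpha)$ defines a probability distribution. With this choice,

$$\frac{dF_u}{dF}-1=H_+-\frac\alpha{\bar\epsilon+\alpha}H_-.$$

We have $\alpha^2\le\mathbb E_FH_+^2$ and $\mathbb E_FH^2\le\bar\epsilon^2+e^{s^2}-1\le3\bar\epsilon^2$. Therefore

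$$\operatorname{KL}(F_u\|F)\le\chi^2(F_u\|F)\le4\,\mathbb E_FH_+^2.$$

Moreover, $H\le e^{s(g-t)}-1$, so $H_+\le(e^{sg}-1)\mathbf 1\{g>t\}$. Cauchy–Schwarz gives $\mathbb E_FH_+^2\le Cs^2e^{-t^2/4}$. By (12),

$$K\operatorname{KL}(F_u\|F)\le\frac{Cc_*K\epsilon^2}{e+K\epsilon^2/p}\le Cc_*p\le q/100.$$

*Part (VI).* We remove that tail altogether by shrinking the source variance along $u$. Unknown covariance is exploited similarly in Charikar et al. (2017, Section 7). Take

$$\Sigma_u=(I+uu^\top/\rho)^{-1},\qquad G_u'=\mathcal N(\Sigma_u\mu_u,\Sigma_u).$$

For small $\rho$, the symmetrization lies in $\overline\Theta$ and has discriminant coefficient exactly $2\mu_u$. Writing $\xi=\langle u,z\rangle/\rho$, we have for every $z$

$$\frac{dG_u'}{dG_0}(z)=\sqrt{1+\rho}\,\exp\Big(\rho\xi-\frac{\rho\xi^2}2-\frac{\rho^2}{2(1+\rho)}\Big)\le e^\rho.$$

Since $n\rho\le\bar\epsilon$, it follows that $(1-\bar\epsilon)(G_u')^{\otimes n}\le G_0^{\otimes n}$. So (11) holds with $F_u=F=G_0^{\otimes n}$.

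Lemma 8 now gives Parts (II)–(VI). ∎

### S.3.3 Proofs of lemmas

**Proof of Lemma 7.** Both $\|\mu_u-\mu_{u'}\|$ and $\|\mu_u+\mu_{u'}\|$ are at least $\rho$. This gives the first claim.

After the best relabeling of $\mathcal C$, the excess error $\mathcal E_u(\mathcal C)$ is the integral over $\{\mathcal C\ne\mathcal C_{\theta_u}\}$ of the absolute difference of the weighted component densities. That difference is

$$\phi(z)e^{-\|\mu_u\|^2/2}|\sinh\langle\mu_u,z\rangle|\ge c\,\phi(z)|\langle\mu_u,z\rangle|.$$

Put $\sigma=1$ if the best relabelings for $u$ and $u'$ agree, and $\sigma=-1$ otherwise. Wherever $x=\langle\mu_u,z\rangle$ and $x'=\sigma\langle\mu_{u'},z\rangle$ have opposite signs, $\mathcal C$ disagrees with one of the two Bayes rules. Integrating the identity

$$(|x|\wedge|x'|)\mathbf 1\{xx'<0\}=\tfrac12\big(|x|+|x'|-|x+x'|\big)$$

against $\phi$ gives

$$\mathcal E_u(\mathcal C)+\mathcal E_{u'}(\mathcal C)\ge c\big(\|\mu_u\|+\|\mu_{u'}\|-\|\mu_u+\sigma\mu_{u'}\|\big)\ge\frac{c\,\|\mu_u-\sigma\mu_{u'}\|^2}{4M}.$$

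The last step uses $\|\mu_u\|=\|\mu_{u'}\|\le M$ and the parallelogram law. ∎

**Proof of Lemma 8.** Draw $u$ uniformly from $\mathcal U$. Draw the target from $G_u^{\otimes n_0}$ and the sources from $F_u^{\otimes K}$. By (11), the divergence from $G_0^{\otimes n_0}\otimes F^{\otimes K}$ is less than $\frac16\log|\mathcal U|$. By (F5), every test for $u$ errs with probability at least $1/4$. This remains true after multiplying all observations by independent random signs.

Each source is drawn from $Q_u$ with probability $\bar\epsilon$. By Markov's inequality, more than $\epsilon K$ sources are so drawn with probability at most $1/50$. Conditionally on $u$ and on any set of at most $\epsilon K$ such sources, the symmetrized data have a law in $\mathcal P$.

Given an estimator or classifier, use the test that selects the $u$ of least loss. By Lemma 7, an error of this test implies $d^2\ge c\rho^2$ or $\mathcal E\ge c\rho^2$, respectively. Some law in $\mathcal P$ gives this event probability at least $1/4-1/50$. ∎

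## S.4 Proof of Theorem 4

(i) For a clean source, the matrix $\Gamma$ in the proof of Lemma 4 is now known. In Steps 3–5, do not condition on $\Xi$. Use $\mathcal N(0,\Gamma)$ in place of $\nu_\Xi$, and put $a_j=\Gamma^{1/2}u_j/\rho$. Then (9), with $G$ standard Gaussian on $v_0^\perp$, gives (8) directly, and there is no irregular case.

The condition $\log(eN)\le c_1m$ can thus be replaced by $c_1m\ge1$. We may set $\lambda_{\max}=\infty$, which removes (VI) from Section S.1.2. The lower bounds for (I)–(V) use only identity covariances, so they still apply.

(ii) Theorem 3 still applies, so it remains to prove the additional term. Take $q=p-1$ and $\rho^2=c_*\big((\epsilon^2/n)\wedge(p/n_0)\big)$. Draw $u$ uniformly from $\mathcal U$, and draw the target from $P_u^{\otimes n_0}$.

The adversary draws $u'$ from the posterior distribution of $u$ given the target sample. This is a randomized test based on the target alone, so (F5) gives $\mathbb P(u'\ne u)\ge1/4$.

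Let $F_{u,u'}$ have density proportional to the maximum of the densities of $P_u^{\otimes n}$ and $P_{u'}^{\otimes n}$. By Pinsker's inequality, the normalizing constant is

$$1+\operatorname{TV}(P_u^{\otimes n},P_{u'}^{\otimes n})\le1+\rho\sqrt n\le1+\bar\epsilon.$$

Hence $F_{u,u'}=(1-\bar\epsilon)P_u^{\otimes n}+\bar\epsilon Q_{u,u'}$ for some distribution $Q_{u,u'}$. Draw the sources from this mixture. Given $u$, only the outliers depend on the target.

The joint law of $(u,u',\text{data})$ is symmetric in $u$ and $u'$. Every test $\hat u$ therefore satisfies

$$2\,\mathbb P(\hat u\ne u)=\mathbb P(\hat u\ne u)+\mathbb P(\hat u\ne u')\ge\mathbb P(u\ne u')\ge1/4.$$

We conclude as in Lemma 8, using $1/8-1/50\ge1/10$. ∎

## S.5 General lemmas

Facts (F1)–(F3) can be found in Vershynin (2018, Chapters 7 and 8) and Boucheron et al. (2013, Chapters 3, 5 and 6). Below, $G$ is a standard Gaussian vector.

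**(F1) VC inequality.** For $m$ i.i.d. observations from any law $P$ on $\mathbb R^q$, with probability at least $1-e^{-x}$, every halfspace $H$ satisfies $|\hat P(H)-P(H)|\le C\sqrt{(q+x)/m}$.

**(F2) Sudakov minoration.** If $a_1,\dots,a_N$ are $r$-separated, then $\mathbb E\max_j\langle a_j,G\rangle\ge cr\sqrt{\log N}$.

**(F3) Gaussian concentration.** If $f$ is $s$-Lipschitz, then $\operatorname{Var}f(G)\le s^2$ and $\mathbb Ee^{f(G)-\mathbb Ef(G)}\le e^{s^2/2}$.

**(F4) Varshamov–Gilbert bound.** The cube $\{\pm1\}^q$ contains at least $e^{q/8}$ points with pairwise Hamming distances at least $q/4$. This follows from greedy packing, since by Hoeffding's inequality a Hamming ball of radius $q/4$ has uniform measure at most $e^{-q/8}$.

**(F5) Fano's inequality.** Let $N\ge2$, and suppose $\max_j\operatorname{KL}(P_j\|P)<\frac16\log N$ for some law $P$. Then every test among $P_1,\dots,P_N$ has average error at least $1/4$. Indeed, if $\pi$ is its average success probability, data processing bounds the Bernoulli divergence $\operatorname{kl}(\pi,1/N)$ by $\max_j\operatorname{KL}(P_j\|P)$. But $\operatorname{kl}(\pi,1/N)\ge\frac16\log N$ whenever $\pi\ge3/4$.
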